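\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\QACz}{\ensuremath{\mathbf{QAC}^0}}
\newcommand{\QLCz}{\ensuremath{\mathbf{QLC}^0}}
\newcommand{\ve}{\varepsilon}
\newcommand{\C}{\mathscr{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Dep}{\mathcal{D}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

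\title{Testing Linear-Size $\mathrm{QAC}^0$ Channels:\\ Nearly Tight Query Bounds and Conditional Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \QLCz\ circuit has constant depth, linearly many qubits, and consists of single-qubit gates and generalized Toffoli gates. Dong, Ou and Yao stated that \QLCz\ channels with $n$ input qubits and polylogarithmically many output qubits can be tolerantly tested, in the normalized Frobenius distance of Choi representations, with subexponentially many queries. We show that no such tester exists, and we determine what testing costs. Let $m\le n$ be the number of outputs.
\begin{itemize}
\item For every sufficiently large constant depth, between $n$ and $O(n)$ ancillas, and sufficiently small constant distance parameters, the query complexity of testing is $(2^{n-m}+n)^{1\pm o(1)}$. The lower bound holds for non-tolerant testers with adaptive, coherent queries. For $m\le n/2$, its exponential part holds already at depth two. In contrast, proper agnostic learning needs only polynomially many queries.
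\item The main step is an adaptive lower bound for testing identity to the completely depolarizing channel on qubit registers. In Choi trace distance $\ve\le 1/512$, this task needs $\Omega\big(D/(\ve^2\sqrt{\log(D/\ve)})\big)$ queries, where $D$ is the product of the input and output dimensions. This is optimal up to the square root of the logarithm.
\item Assuming nearly exponential quantum hardness of sparse learning parity with noise, tolerant testing and proper agnostic learning need time $2^{n^{1-o(1)}}$ at sufficiently large constant depth and small constant error. This holds for every $m\le n$, even when a circuit for the channel is given.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

The class \QACz\ consists of polynomial-size, constant-depth circuits of single-qubit gates and generalized Toffoli gates. Dong, Ou and Yao~\cite{DOY25} studied its linear-size subclass \QLCz. They bounded its approximate degree, derived a subexponential-time agnostic learner for the channels it computes, and stated a subexponential tolerant tester as a consequence. The structural part of this picture has since advanced considerably. Parity is now known to lie outside \QACz~\cite{Ope26}, and single-output circuits have Pauli spectrum concentrated at polylogarithmic degree~\cite{Jer26}. One might expect the tester to improve along with these results. This paper shows that it cannot be improved, because the stated bound is already unattainable.

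\paragraph{Learning and Testing}
For Boolean functions, a proper learner yields a tester: one learns a hypothesis and then estimates its distance to the target~\cite{GGR98}. For a channel $\Phi$ with Choi representation $\J(\Phi)$, the second step requires the Frobenius norm of $\J(\Phi)$. A learner never needs this norm, since it contributes equally to the squared error of every hypothesis.

The tester of~\cite[Corollary 5.3]{DOY25} uses an estimate of this norm without accounting for its cost. It also measures the distance to a low-degree hypothesis, which can be much closer to $\Phi$ than any circuit in the class. We prove that the first gap cannot be closed. Under a hardness assumption, neither can the second. Our results do not affect the approximation and learning theorems of that paper.

\paragraph{Testing Noisy Channels}
The basic difficulty is to tell the completely depolarizing channel from a channel that is far from it \emph{on average}. Write $D_A$ and $D_B$ for the input and output dimensions.

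Rosenthal, Aaronson, Subramanian, Datta and Gur~\cite{RASDG24} studied this task in the trace distance between Choi states. They observed that $O(D_AD_B/\ve^2)$ queries suffice by state certification~\cite{BOW19}, and proved a lower bound of $\Omega(D_A/\ve^2)$ for ancilla-free, non-adaptive testers.

Two recent lower bounds allow adaptive coherent queries. Ghosh, Jackson and Datta~\cite{GJD26} proved an $\Omega(D_AD_B/\ve^2)$ bound in diamond distance. Their hard channels deviate on a single input direction, so the corresponding Choi states are only $\ve/D_A$ apart. Liu, Ye, Cai and Eisert~\cite{LYCE26} proved that $\Omega(\sqrt{D_A})$ queries are needed to distinguish a measurement in a random basis from a uniformly random outcome. Their bound is tight for that problem. Keeping one bit of the outcome and adding a counting argument would give an $\Omega(2^{n/2})$ bound for single-output \QLCz\ channels. To reach $2^n$, one has to go past this birthday bound against adaptive testers. Table~\ref{tab:results} compares these results with ours.

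\begin{table}[tb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
 & \textbf{Task} & \textbf{Tester} & \textbf{Queries}\\ \hline
\cite{RASDG24} & Depolarizing, Choi trace distance & Ancilla-free, non-adaptive & $\Omega(D_A/\ve^2)$\\ \hline
\cite{GJD26} & Depolarizing, diamond distance & Adaptive & $\Omega(D_AD_B/\ve^2)$\\ \hline
\cite{LYCE26} & Random basis measurement & Adaptive & $\Omega(\sqrt{D_A})$\\ \hline
\textbf{This work} & Depolarizing, Choi trace distance & Adaptive & $\tilde\Theta(D_AD_B/\ve^2)$\\ \hline
\textbf{This work} & \QLCz, $m\le n/2$ & Choi states & $\Theta(2^{n-m}/\ve^2)$\\ \hline
\textbf{This work} & \QLCz, all $m\le n$ & Adaptive & $(2^{n-m}+n)^{1\pm o(1)}$\\ \hline
\end{tabular}
\caption{Bounds for testing channels. The conditions for the last three rows are in Theorems~\ref{thm:intro-dep}, \ref{thm:intro-few} and~\ref{thm:intro-all}, respectively.}
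\label{tab:results}
\end{table}

\subsection{Our Results}

Let $\C=\C(n,m,d,a)$ be the class of $n\to m$ channels computed in depth $d$ with $a$ ancillas initialized to $\ket0$. Unless stated otherwise, distance means the normalized Frobenius distance of Choi representations, as in~\cite{DOY25}. An $(\ve_1,\ve_2)$-tester distinguishes channels within distance $\ve_1$ of $\C$ from channels at distance at least $\ve_2$.

\subsubsection*{Query Complexity}

Our first result covers the regime of~\cite[Corollary 5.3]{DOY25} and contradicts that statement.

\begin{theorem}[from Theorems~\ref{thm:exp} and~\ref{thm:upper}]\label{thm:intro-few}
Fix $d\ge2$. Let $2\le a\le\poly(n)$, $1\le m\le n/2$ and $1/\poly(n)\le\ve\le1/128$. Every $(0,\ve)$-tester for $\C$ makes $\Omega\big(2^{n-m}/(\ve^2\sqrt n)\big)$ queries. Given copies of the Choi state, the complexity is $\Theta(2^{n-m}/\ve^2)$.
\end{theorem}

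For the same class, proper agnostic learning takes $\poly(n)$ copies of the Choi state (Theorem~\ref{thm:upper}). Testing is thus exponentially more expensive than learning. A second lower bound takes over when few qubits are discarded.

\begin{theorem}[restated as Corollary~\ref{cor:all}]\label{thm:intro-all}
There is an absolute constant $d_0$ with the following property. Fix $d\ge d_0$ and $0\le\ve_1<\ve_2\le1/128$, and let $n\le a=O(n)$. For every $1\le m\le n$, the query complexity of $(\ve_1,\ve_2)$-testing $\C$ is
\[
O\big(2^{n-m}+n\log n\big)\qquad\text{and}\qquad
\Omega\Big(\frac{2^{n-m}}{\sqrt{n-m+1}}+n\,2^{-O(\sqrt{\log n})}\Big).
\]
\end{theorem}

The argument behind the exponential term also shows that adaptivity is nearly useless for certifying the depolarizing channel in average-case distance.

\begin{theorem}[restated as Corollary~\ref{cor:dep}]\label{thm:intro-dep}
Let $D_A,D_B\ge2$ be powers of two, let $D=D_AD_B$, and let $\ve\le1/512$. Distinguishing the completely depolarizing channel from all channels whose Choi state is $\ve$-far from it in trace norm takes $\Omega\big(D/(\ve^2\sqrt{\log(D/\ve)})\big)$ adaptive queries, and $\Omega(D/\ve^2)$ non-adaptive queries.
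\end{theorem}

\subsubsection*{Time Complexity}

One could try to rescue the tester by promising that the Frobenius norm is known. This does not rescue its running time.

\begin{theorem}[informal version of Theorem~\ref{thm:time}]
Suppose that sparse learning parity with noise is nearly exponentially hard for quantum algorithms (Assumption~\ref{ass:lpn}). Fix $d\ge d_0$, and let $n\le a=O(n)$ and $1\le m\le n$. Then $(1/30,1/10)$-testing $\C$, and proper agnostic learning of $\C$ with error $1/30$, require time $2^{n^{1-o(1)}}$. This holds even if $\norm{\J(\Phi)}_2=1$ is promised and a polynomial-size circuit for $\Phi$ is given.
\end{theorem}

Exhaustive search solves both problems in time $2^{O(n\log n)}$. The case $m=n$ bears on the first open problem of~\cite{DOY25}, which asks for a subexponential-time agnostic learner for \QLCz\ unitaries. Under the assumption, a learner running in time $2^{n^{1-\Omega(1)}}$ cannot be proper.

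\subsection{Proof Overview}

\paragraph{The Exponential Bound}
We add a Gaussian perturbation of strength $\sigma$ to the depolarizing channel, as is done for states in mixedness testing~\cite{CHLL22}. The perturbation is built up by a random walk. In the limit of small steps, the change in the acceptance probability is a sum over \emph{pairs} of queries, and each pair contributes $O(\sigma^2/D)$. For $T$ queries, the triangle inequality gives $O(\sigma^2T^2/D)$, which is the birthday bound. We must save a factor of $T$.

Every channel on the walk can be implemented by depolarizing with probability $1/2$. When it does so, we let it store its input and a purification of its output. All the pair terms then become observables in a single physical experiment.

We save a factor of $\sqrt T$ at each end of a pair. For the earlier query, we use that one later record holds only $O(\log D)$ qubits. It therefore cannot be strongly correlated with many earlier random outputs. This uses the chain rule and Pinsker's inequality, in the manner of Brand\~ao and Harrow~\cite{BH13}. For the later query, we use that the tester's acceptance operator evolves like a bounded martingale, whose squared increments have bounded sum.

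\paragraph{The Nearly Linear Bound and the Time Bound}
We encode a table of more than $n\log n$ bits in a channel. A random table gives a channel far from $\C$. A table of sparse parities of short secrets gives a channel in $\C$. The circuit for it needs polylogarithmic fan-out, which we take from~\cite{Ros21,GMW26} and apply to few enough wires to keep the size linear.

Sparse parities have high independence~\cite{MST06}, which gives the query bound. With noise they are conjectured to be pseudorandom, which gives the time bound. These two steps follow the pattern of lower bounds for testing concise representations~\cite{CGM11} and of natural proofs~\cite{RR97}.

\subsection{Summary and Future Work}

The query complexity of testing \QLCz\ channels is governed by the number of discarded qubits, until it reaches roughly the description length of a circuit. Three questions remain.
\begin{enumerate}
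\item Is the factor $\sqrt{\log(D/\ve)}$ in Theorem~\ref{thm:intro-dep} a real gain from adaptivity?
\item Can the factor $2^{O(\sqrt{\log n})}$ in Theorem~\ref{thm:intro-all} be made polylogarithmic?
\item Does the time lower bound follow from a worst-case assumption?
\end{enumerate}

\subsection*{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:exp} proves the exponential lower bound. Section~\ref{sec:table} proves the lower bounds for channels of known norm. Section~\ref{sec:upper} gives the matching algorithms. Two routine estimates are proved in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

For operators on a $k$-dimensional space, put $\langle X,Y\rangle=\Tr[X^\dagger Y]/k$ and $\norm X_2=\langle X,X\rangle^{1/2}$. We write $\norm X$ for the spectral norm and $\norm X_{\rm tr}=\Tr|X|$. Entropies use natural logarithms, and $\log$ has base two.

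The Choi representation of a linear map is $\J(\Phi)=\sum_{x,y}\ket x\bra y\otimes\Phi(\ket x\bra y)$. An $n\to m$ channel has Choi state $\rho(\Phi)=2^{-n}\J(\Phi)$ and satisfies
\begin{equation}\label{eq:choi}
0\le\J(\Phi)\le2^mI,\qquad \Tr\J(\Phi)=2^n,\qquad \norm{\J(\Phi)}_2\le1.
\end{equation}
We set $\dist(\Phi,\Psi)=\norm{\J(\Phi)-\J(\Psi)}_2$. The completely depolarizing channel is denoted by $\Dep$. The dual $\Phi^*$ of a channel obeys Kadison's inequality: $\Phi^*(X)^2\le\Phi^*(X^2)$ for Hermitian $X$.

\subsection{Circuits}

A depth-$d$ circuit alternates $d+1$ layers of single-qubit gates with $d$ layers of multi-qubit CZ gates, or equivalently generalized Toffoli gates. The gates in a layer act on disjoint qubits. For $1\le m\le n$, the class $\C=\C(n,m,d,a)$ consists of the channels that append $\ket{0^a}$, apply such a circuit, and keep the first $m$ qubits.

\begin{lemma}\label{lem:net}
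Let $w=n+a$, $d\geq 1$ and $0<\ve\le1/2$. There is a set $\mathcal N_\ve\subseteq\C$ with $\ln|\mathcal N_\ve|=O(dw\log(dw/\ve))$ such that every member of $\C$ is within distance $\ve$ of $\mathcal N_\ve$.
\end{lemma}

The proof is in Appendix~\ref{sec:proofs}. We also use the following exact version of Rosenthal's construction~\cite{Ros21}.

\begin{fact}[{\cite[Corollary 10]{GMW26}}]\label{fact:fanout}
For every constant $c$, fan-out to $\log^c s$ qubits is computed exactly by a constant-depth circuit on $\poly(s)$ qubits.
\end{fact}

\subsection{Testers and Learners}

A \emph{$T$-query algorithm} has a finite-dimensional memory $R$ of arbitrary size. Each query maps an input register $A$ to an output register $B$. The algorithm starts with a state on $RA$ and applies an arbitrary channel $RB\to RA$ between queries. After the last query, it accepts according to an operator $0\le E\le I$ on $RB$.

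The algorithm is \emph{non-adaptive} if it prepares all $T$ inputs before it touches any output. Access to copies of $\rho(\Phi)$ is a non-adaptive special case. Both access models of~\cite{DOY25} are covered by our definition.

\begin{definition}
An \emph{$(\ve_1,\ve_2)$-tester} for $\C$ accepts with probability at least $2/3$ if $\dist(\Phi,\C)\le\ve_1$, and with probability at most $1/3$ if $\dist(\Phi,\C)\ge\ve_2$. A \emph{proper agnostic learner with error $\ve$} outputs a circuit for some $\Psi\in\C$ such that $\dist(\Phi,\Psi)\le\dist(\Phi,\C)+\ve$ with probability at least $2/3$.
\end{definition}

\begin{fact}[\cite{HLM17,Aar18}]\label{fact:shadow}
Let $E_1,\dots,E_k$, with $k\geq 2$, be known operators between $0$ and $I$, and let $\rho$ be an unknown $q$-qubit state. Each of the following can be done with probability at least $0.9$.
\begin{enumerate}
\item Given $c$ and $\zeta>0$, decide whether $\max_j\Tr[E_j\rho]$ is at least $c$ or at most $c-\zeta$, using $O(\zeta^{-2}\log k)$ copies.
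\item Estimate every $\Tr[E_j\rho]$ to within $\zeta$, using $\poly(\log k,q,1/\zeta)$ copies.
\end{enumerate}
\end{fact}

\section{Exponential Hardness of Testing}\label{sec:exp}

This section proves the following theorem.

\begin{theorem}\label{thm:exp}
There is an absolute constant $C$ such that the following holds. Let $d,a\ge2$, $0<\ve\le1/128$ and $w=n+a$, and suppose that $4^{n-m}\ge Cdw\log(dw/\ve)$. Then every $(0,\ve)$-tester for $\C$ makes
\[
\Omega\left(\frac{2^{n-m}}{\ve^2\sqrt{n-m+\log(1/\ve)}}\right)
\]
queries. A non-adaptive one makes $\Omega(2^{n-m}/\ve^2)$ queries.
\end{theorem}

We first work with arbitrary qubit registers $A$ and $B$, of dimensions $D_A,D_B\ge2$. Put $D=D_AD_B$.

\subsection{Recording the Queries}

Fix a $T$-query algorithm and a channel $\Phi=\frac12\Dep+\frac12\Psi$, where $\Psi$ is a channel. In the \emph{recorded run}, query $t$ creates three registers that the algorithm never sees: a fair coin $C_t$, a register $X_t\cong A$, and a register $Y_t\cong B$.
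\begin{itemize}
\item If $C_t=0$, apply $\Psi$. Prepare $X_t$ in a fixed state and $Y_t$ in a fresh maximally mixed state.
\item If $C_t=1$, move the input into $X_t$. Prepare $Y_tB$ in the state $\omega$ given by the vector $D_B^{-1/2}\sum_y\ket{yy}$, and return $B$.
\end{itemize}
The algorithm sees exactly the channel $\Phi$. Write $Q_t=C_tX_t$, let $\Pi_t$ project onto $C_t=1$, and let $\langle\cdot\rangle$ denote expectation at the end of the run.

The records have a causal structure:
\begin{equation}\label{eq:causal}
\text{in the marginal on }Q_1Y_1\cdots Q_iY_i,\text{ the register }Y_i\text{ is maximally mixed and independent of the rest.}
\end{equation}
This holds right after query $i$, and later operations do not change that marginal. Later records may well be correlated with $Y_i$.

The records also let us substitute an arbitrary linear map $\Lambda$ for a query. For every operator $\varphi$ on $A$, expanding the Choi representation gives
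\begin{equation}\label{eq:insert}
\Tr_{XY}\big[(D_B\J(\Lambda)^{\mathsf T})_{XY}\,(\varphi_X\otimes\omega_{YB})\big]=\Lambda(\varphi).
\end{equation}
Hence inserting $2\Pi_t\otimes(D_B\J(\Lambda)^{\mathsf T})_{X_tY_t}$ into $\langle E\rangle$ has the effect of replacing query $t$ by $\Lambda$.

\subsection{Bounding the Sum over Pairs}

The first lemma limits how well a small register can be correlated with many earlier outputs.

\begin{lemma}\label{lem:monogamy}
Consider a state on $Q_1Y_1\cdots Q_sY_sZF$ that satisfies~\eqref{eq:causal} for all $i\le s$. Here $F$ is classical and holds a real number $f$ taking at most $\kappa$ values. For each $i$, let $H_i$ be a Hermitian operator on $Q_iY_iZ$ with $\norm{H_i}\le1$ and $\Tr_{Y_i}H_i=0$. Let $h_i(f)$ be its expectation conditioned on $f$. Then
\[
\Big|\sum_{i=1}^s\E[f\,h_i(f)]\Big|\le2\sqrt{s\,\E[f^2]\,\ln(\kappa\dim Z)}.
\]
\end{lemma}

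\begin{proof}
Let $O_i=Q_1Y_1\cdots Y_{i-1}Q_i$ be the registers preceding $Y_i$, and let $\rho^f$ be the state conditioned on $f$. Since $\Tr_{Y_i}H_i=0$,
\[
|h_i(f)|\le\norm{\rho^f_{O_iY_iZ}-\rho^f_{O_iZ}\otimes I_{Y_i}/D_B}_{\rm tr}.
\]
Apply Pinsker's inequality and average over $f$. By~\eqref{eq:causal} we have $S(Y_i\mid O_i)=\ln D_B$, so
\[
\E[h_i(f)^2]\le2\big(\ln D_B-S(Y_i\mid O_iZF)\big)=2\,I(Y_i:ZF\mid O_i).
\]
The chain rule and strong subadditivity give
\[
\sum_iI(Y_i:ZF\mid O_i)\le I(Q_1Y_1\cdots Q_sY_s:ZF)\le2\ln(\kappa\dim Z).
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Next we bound how much the decision of the algorithm depends on the individual outputs. Let $E_t$ be the acceptance operator on $RB$ just after query $t$, when all remaining queries are answered by $\Phi$. Thus $0\le E_t\le I$ and $E_T=E$. Let $\varphi_t$ be the state on $RA$ just before query $t$. Define
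\[
F_t=E_t-\frac{\Tr_BE_t}{D_B}\otimes I_B,\qquad z_t^2=\Tr\big[\varphi_t\,\Dep^*(F_t^2)\big],\qquad z_t\geq 0.
\]

\begin{lemma}\label{lem:martingale}
We have $\norm{F_t}\le1$ and $\sum_{t=1}^Tz_t^2\le2$.
\end{lemma}

\begin{proof}
The operator $F_t$ is a difference of two operators between $0$ and $I$, which gives the first claim.

Since $\Tr_BF_t=0$, we have $\Dep^*(E_t^2)=\Dep^*(E_t)^2+\Dep^*(F_t^2)$. Kadison's inequality for $\Psi$, together with $\frac12(X^2+Y^2)\ge\big(\frac{X+Y}2\big)^2$ for Hermitian $X$ and $Y$, gives
\[
\Phi^*(E_t^2)\ge\tfrac12\Dep^*(F_t^2)+\tfrac12\Dep^*(E_t)^2+\tfrac12\Psi^*(E_t)^2\ge\tfrac12\Dep^*(F_t^2)+\Phi^*(E_t)^2.
\]
Put $v_t=\Tr[\varphi_t\Phi^*(E_t^2)]$ and $v_0=0$. For $t\ge2$, the operator $E_{t-1}$ is the image of $\Phi^*(E_t)$ under the dual of the algorithm's intermediate channel. Kadison's inequality for that channel gives $v_{t-1}\le\Tr[\varphi_t\Phi^*(E_t)^2]$, and this is trivial for $t=1$. Therefore $v_t\ge\frac12z_t^2+v_{t-1}$. Sum over $t$ and use $v_T\le1$.
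\end{proof}

The two lemmas together save almost a factor of $T$ over the triangle inequality.

\begin{lemma}[Sum over pairs]\label{lem:pairs}
Let $K$ be a Hermitian operator on two copies of $AB$, with $\norm K\le1$, whose partial trace over either copy of $B$ is zero. Let $K_{it}$ be its action on $X_iY_iX_tY_t$. Then
\[
\Big|\sum_{i<t}\big\langle\Pi_i\Pi_tK_{it}\otimes E\big\rangle\Big|\le2T\sqrt{\ln(3DT)}.
\]
For a non-adaptive algorithm, the left side is at most $T$.
\end{lemma}

\begin{proof}
Let $\rho^{(t)}$ be the state of the recorded run just after query $t$, conditioned on $C_t=1$. Later queries do not act on the first $t$ records, so
\[
\big\langle\Pi_i\Pi_tK_{it}\otimes E\big\rangle=\tfrac12\Tr\big[\rho^{(t)}(\Pi_iK_{it}\otimes E_t)\big].
\]
Once $B$ is traced out of $\rho^{(t)}$, the register $Y_t$ is maximally mixed and independent of everything else. As $\Tr_{Y_t}K_{it}=0$, the part of $E_t$ that acts trivially on $B$ contributes nothing. We may therefore replace $E_t$ by $F_t$. Note also that $\Tr[\rho^{(t)}F_t^2]=z_t^2$.

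Round the eigenvalues of $F_t$ toward zero to multiples of $1/T$. This changes the sum over $i<t$ by at most $1$. The rounded observable has at most $2T+1\le3T$ distinct eigenvalues, and its second moment is at most $z_t^2$. Measure it and call the outcome $f$.

The measurement acts only on $RB$, and the coin $C_t$ is independent of the past. So~\eqref{eq:causal} still holds for every $i<t$. Apply Lemma~\ref{lem:monogamy} with $Z=X_tY_t$ and $H_i=\Pi_iK_{it}$. With $L=\ln(3DT)$, we obtain
\[
\Big|\sum_{i<t}\Tr\big[\rho^{(t)}(\Pi_iK_{it}\otimes F_t)\big]\Big|\le2z_t\sqrt{TL}+1
\]
for each fixed $t$. By Lemma~\ref{lem:martingale}, $\sum_tz_t\le\sqrt{2T}$. The full sum is thus at most $\sqrt2\,T\sqrt L+T/2\le2T\sqrt L$.

For a non-adaptive algorithm, the registers $Y_1,\dots,Y_T$ are jointly maximally mixed and independent of $Q_1\cdots Q_T$. Let $W=\sum_{i<t}\Pi_i\Pi_tK_{it}$. For two distinct pairs, some index belongs to only one of them, and tracing out its $Y$ register annihilates the cross term. Hence $|\langle W\otimes E\rangle|^2\le\langle W^2\rangle\le\binom T2$.
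\end{proof}

\subsection{Gaussian Perturbations of the Depolarizing Channel}

Let $\Pa$ be the set of Pauli strings on $AB$ that are not the identity on $B$. Then $|\Pa|=D^2-D_A^2\ge\frac34D^2$. Let $\mathcal V$ be the real span of $\Pa$. For $H\in\mathcal V$, define $\Phi_H$ by
\[
\J(\Phi_H)=(I+H)/D_B.
\]
This is a channel when $\norm H\le1$, and $\Phi_0=\Dep$. When $\norm H\le1/2$, it has the form $\frac12\Dep+\frac12\Phi_{2H}$ needed for a recorded run.

Let $G=|\Pa|^{-1/2}\sum_{P\in\Pa}g_PP$, where the $g_P$ are independent standard real Gaussians. The next lemma is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:gauss}
We have $\Pr[\norm G\ge8]\le1/300$. For every fixed $H\in\mathcal V$, we have $\Pr[\norm{G-H}_2\le1/2]\le e^{-0.3|\Pa|}$.
\end{lemma}

\begin{theorem}\label{thm:gauss}
Let $0<\sigma\le1/16$, and let $\mathcal G\subseteq\{\norm G\le8\}$ be an event of probability at least $3/4$. Suppose a $T$-query algorithm accepts $\Dep$ with probability at least $2/3$, and accepts $\Phi_{\sigma G}$ with probability at most $1/3$ for every $G\in\mathcal G$. Then
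\[
T\sqrt{\ln(3DT)}\ge\frac{D}{128\sigma^2},\qquad\text{and so}\qquad T=\Omega\Big(\frac{D}{\sigma^2\sqrt{\log(D/\sigma)}}\Big).
\]
If the algorithm is non-adaptive, then $T\ge D/(64\sigma^2)$.
\end{theorem}

\begin{proof}
The acceptance probability is multilinear in the $T$ query maps. On $\Phi_H$ it is therefore a polynomial $p(H)$. Let $q(H)$ be $p(H)$ truncated to $[0,1]$. Then $q$ is bounded and continuous on $\mathcal V$, and equals $p$ when $\norm H\le1$. The hypothesis gives $\E\,q(\sigma G)\le\frac34\cdot\frac13+\frac14=\frac12$. Hence
\begin{equation}\label{eq:gap}
p(0)-\E\,q(\sigma G)\ge1/6.
\end{equation}

\emph{One step.} Fix $H$ with $\norm H\le1/2$. Let $\xi$ be uniform on $\{\pm P:P\in\Pa\}$, and let $0<\gamma\le1/2$. We have $\Phi_{H+\gamma\xi}=\Phi_H+\gamma\Lambda_\xi$, where $D_B\J(\Lambda_\xi)=\xi$. Expand $p(H+\gamma\xi)$ by multilinearity. The odd powers of $\gamma$ average to zero. By~\eqref{eq:insert}, in the recorded run for $\Phi_H$,
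\[
\E\,p(H+\gamma\xi)-p(H)=4\gamma^2\sum_{i<t}\big\langle\Pi_i\Pi_tK_{it}\otimes E\big\rangle+O(\gamma^4),
\qquad K=\E[\xi^{\mathsf T}\otimes\xi^{\mathsf T}].
\]
The constant in the remainder depends on the polynomial $p$, but not on $H$ or $\gamma$.

Since $P^{\mathsf T}=\pm P$, the Pauli expansion of the swap operator gives
\[
K=\frac1{|\Pa|}\sum_{P\in\Pa}P\otimes P=\frac{D\cdot\mathrm{SWAP}_{AB}-D_A\cdot\mathrm{SWAP}_A}{D^2-D_A^2}.
\]
Thus $\norm K\le1/(D-D_A)\le2/D$, and the partial trace of $K$ over either copy of $B$ vanishes. Lemma~\ref{lem:pairs} yields
\begin{equation}\label{eq:step}
\big|\E\,p(H+\gamma\xi)-p(H)\big|\le\frac{16\gamma^2T\sqrt{\ln(3DT)}}D+O(\gamma^4).
\end{equation}

\emph{The walk.} Set $\gamma=\sigma/\sqrt r$, and let $H_j=\gamma(\xi_1+\dots+\xi_j)$ for independent copies $\xi_1,\dots,\xi_r$ of $\xi$. Let $\tilde H_j$ be the same walk, stopped the first time its norm exceeds $1/2$. The stopped walk always has norm at most $1$. Summing~\eqref{eq:step} gives
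\[
\big|\E\,q(\tilde H_r)-p(0)\big|\le\frac{16\sigma^2T\sqrt{\ln(3DT)}}D+O(1/r).
\]
By L\'evy's maximal inequality for sums of independent symmetric vectors, the walk stops with probability at most $2\Pr[\norm{H_r}>1/2]$.

Now let $r\to\infty$. By the central limit theorem, $H_r$ converges in distribution to $\sigma G$. By Lemma~\ref{lem:gauss}, the stopping probability has limit superior at most $1/150$. Therefore
\[
\big|\E\,q(\sigma G)-p(0)\big|\le\frac{16\sigma^2T\sqrt{\ln(3DT)}}D+\frac1{150}.
\]
Compare this with~\eqref{eq:gap}, and use $\frac16-\frac1{150}>\frac18$. In the non-adaptive case, the second bound in Lemma~\ref{lem:pairs} replaces the first term by $8\sigma^2T/D$.
\end{proof}

\subsection{Hardness Results}

\begin{corollary}\label{cor:dep}
Let $\ve\le1/512$. Distinguishing $\Phi=\Dep$ from $\norm{\rho(\Phi)-\rho(\Dep)}_{\rm tr}\ge\ve$ takes $\Omega\big(D/(\ve^2\sqrt{\log(D/\ve)})\big)$ queries, and $\Omega(D/\ve^2)$ non-adaptive queries.
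\end{corollary}

\begin{proof}
Take $\sigma=32\ve$, and let $\mathcal G$ be the event that $\norm G\le8$ and $\norm G_2\ge1/2$. Since $|\Pa|\ge12$, Lemma~\ref{lem:gauss} gives $\Pr[\mathcal G]\ge3/4$. On this event,
\[
\norm{\rho(\Phi_{\sigma G})-\rho(\Dep)}_{\rm tr}=\frac{\sigma\Tr|G|}D\ge\frac{\sigma\norm G_2^2}{\norm G}\ge\ve.
\]
Apply Theorem~\ref{thm:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $A$ have $n-m+1$ qubits and let $B$ have one. Then $D=2^{n-m+2}$ and $|\Pa|=12\cdot4^{n-m}$. Define the $n\to m$ channel $\widehat\Phi_H=\mathrm{id}_{m-1}\otimes\Phi_H$. One query to $\Phi_H$ simulates one query to $\widehat\Phi_H$.

The channel $\widehat\Phi_0$ belongs to $\C$. Indeed, two ancillas in the state $\ket+$ depolarize qubit $m$ in two layers, one controlling $X$ and the other controlling $Z$.

Since $\norm{\J(\mathrm{id}_{m-1})}_2=1$, the map $H\mapsto\J(\mathrm{id}_{m-1})\otimes H$ is an isometry on $\mathcal V$. Up to the order of the tensor factors, the image of $H$ is $2(\J(\widehat\Phi_H)-\J(\widehat\Phi_0))$. Given any channel $\Psi$, project $2(\J(\Psi)-\J(\widehat\Phi_0))$ orthogonally onto the range of this isometry. This gives $H_\Psi\in\mathcal V$ such that
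\[
\dist(\widehat\Phi_H,\Psi)\ge\tfrac12\norm{H-H_\Psi}_2\qquad\text{for all }H\in\mathcal V.
\]

Set $\sigma=8\ve$. By Lemma~\ref{lem:gauss}, a fixed $\Psi$ is within distance $2\ve$ of $\widehat\Phi_{\sigma G}$ with probability at most $\exp(-3.6\cdot4^{n-m})$. For large enough $C$, Lemma~\ref{lem:net} gives $\ln|\mathcal N_\ve|\le4^{n-m}$. By a union bound, with probability at least $1-e^{-2.6}-1/300>3/4$ we have both $\norm G\le8$ and $\dist(\widehat\Phi_{\sigma G},\C)\ge\ve$. Apply Theorem~\ref{thm:gauss} to this event.
\end{proof}

\section{Hardness for Channels of Known Norm}\label{sec:table}

Throughout this section, $d\ge d_0$ is fixed, where $d_0$ is the absolute constant of Lemma~\ref{lem:circuit} below. We also assume that $n\le a=O(n)$, that $1\le m\le n$, and that $n$ is large.

\subsection{Encoding a Table in a Channel}

Choose powers of two $M$ and $\lambda$ with
\[
\frac n{2\log^2n}<M\le\frac n{\log^2n},\qquad \log^4n\le\lambda<2\log^4n.
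\]
Write a basis input as $(y,x)$, where $y$ is the first bit. In $x$, set aside $M$ blocks of $\log M$ bits and $\lambda$ blocks of $\log\lambda$ bits, all disjoint. Let $\alpha_1,\dots,\alpha_M$ and $\beta_1,\dots,\beta_\lambda$ be the ANDs of these blocks.

We say that $x$ \emph{selects} $(e,i)$ if $\alpha_e$ and $\beta_i$ are the only ANDs equal to $1$. A uniform $x$ selects each cell with probability $\nu/(M\lambda)$, where
\[
\nu=(1-1/M)^{M-1}(1-1/\lambda)^{\lambda-1}\ge\exp(-2).
\]

For a table $b\in\{0,1\}^{M\times\lambda}$, put $f_b(x)=b_{e,i}$ if $x$ selects $(e,i)$, and $f_b(x)=0$ if $x$ selects no cell. Let $U_b\ket{y,x}=\ket{y\oplus f_b(x),x}$. The channel $\Theta_b$ applies $U_b$ and keeps the first $m$ qubits.

\begin{lemma}\label{lem:table}
Every $\Theta_b$ satisfies $\norm{\J(\Theta_b)}_2=1$. If $b$ and $b'$ differ in a fraction $\delta$ of the cells, then
\[
2\nu\delta\le\dist(\Theta_b,\Theta_{b'})^2\le4\nu\delta.
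\]
For uniform $b$, we have $\dist(\Theta_b,\C)\ge1/10$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The Kraus operators of $\Theta_b$ are $K_z=(I\otimes\bra z)U_b$, where $z$ ranges over the values of the last $n-m$ bits. Define $K'_z$ likewise for $b'$. Let $\delta_z$ be the fraction of strings $x$ ending in $z$ on which $f_b\ne f_{b'}$, so that $\E_z\delta_z=\nu\delta$. Then $\Tr[K_z^\dagger K'_{z'}]$ equals $2^m(1-\delta_z)$ if $z=z'$, and is zero otherwise. Consequently,
\[
\langle\J(\Theta_b),\J(\Theta_{b'})\rangle=\E_z(1-\delta_z)^2.
\]
Taking $b=b'$ gives the norm. In general the squared distance is $2\E_z(2\delta_z-\delta_z^2)$, which gives the two bounds.

If $\dist(\Theta_b,\C)<1/10$, then $\Theta_b$ is within $0.12$ of a point of $\mathcal N_{1/50}$. Two tables whose channels are this close to the same point satisfy $2\nu\delta\le0.24^2$, so $\delta<1/4$. By Hoeffding's inequality, each net point accounts for at most a fraction $\exp(-M\lambda/8)$ of all tables. Finally, $M\lambda\ge\frac12n\log^2n$, whereas $\ln|\mathcal N_{1/50}|=O(n\log n)$.
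\end{proof}

A \emph{triple system} on $[N]$ is a list $\Gamma=(v_{e,1},v_{e,2},v_{e,3})_{e\in[M]}$ of elements of $[N]^3$. Given secrets $s_1,\dots,s_\lambda\in\{0,1\}^N$, its \emph{parity table} is
\[
b_{e,i}=s_i(v_{e,1})\oplus s_i(v_{e,2})\oplus s_i(v_{e,3}).
\]

\begin{lemma}\label{lem:circuit}
There are absolute constants $d_0$ and $C_0$ such that the following holds. If $N\le n2^{-C_0\sqrt{\log n}}$ and $b$ is a parity table, then $\Theta_b\in\C(n,m,d_0,n)$.
\end{lemma}

\begin{proof}
A constant number of copies of each wire can be made with CNOT gates. Fact~\ref{fact:fanout}, with $s=2^{\lceil\sqrt{\log n}\rceil}$ and $c=9$, makes $\lambda$ copies of a wire in constant depth using $2^{O(\sqrt{\log n})}$ ancillas. The circuit proceeds as follows.
\begin{enumerate}
\item Compute all $\alpha_e$ and $\beta_i$.
\item For $j\in\{1,2,3\}$ and $v\in[N]$, compute $u_{j,v}=\bigvee_{e:\,v_{e,j}=v}\alpha_e$. Each $\alpha_e$ is read three times.
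\item Make $\lambda$ copies of each $u_{j,v}$. Use the $i$-th copies to compute $u'_{j,i}=\bigvee_{v:\,s_i(v)=1}u_{j,v}$.
\item Compute $h_j=\bigvee_i(\beta_i\wedge u'_{j,i})$. If $x$ selects $(e,i)$, then $h_j=s_i(v_{e,j})$.
\item Compute a bit $g$ that indicates whether $x$ selects a cell, as described below.
\item Add $g\wedge(h_1\oplus h_2\oplus h_3)$ to $y$, and reverse steps 1--5.
\end{enumerate}

For step 5, consider a string of $2^k$ bits with $k\ge1$. For each $l\in[k]$, take the OR of the positions whose $l$-th binary digit is $0$, and the OR of the remaining positions. The string has weight one if and only if, for every $l$, exactly one of these two ORs is $1$. This test needs $k$ copies of each bit. Apply it directly to $\beta$.

For $\alpha$, arrange the bits in a grid whose sides are powers of two and at most $\sqrt{2M}$. Then $\alpha$ has weight one if and only if both the string of row ORs and the string of column ORs have weight one. Apply the test to these two strings.

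All computed bits are exact on basis inputs, so the reversal restores the ancillas and the circuit implements $U_b$. Its depth is an absolute constant. The number of ancillas is
\[
O(M+\lambda)+(N+\sqrt M+\lambda)\,2^{O(\sqrt{\log n})},
\]
which is at most $n$ for large enough $C_0$.
\end{proof}

\subsection{A Nearly Linear Query Bound}

\begin{theorem}\label{thm:linear}
Every $(0,1/10)$-tester for $\C$ makes at least $n2^{-O(\sqrt{\log n})}$ queries, even if $\norm{\J(\Phi)}_2=1$ is promised.
\end{theorem}

\begin{proof}
Take $N=\lfloor n2^{-C_0\sqrt{\log n}}\rfloor$ and $t=\lfloor N^3/(30M)^2\rfloor\ge n2^{-O(\sqrt{\log n})}$. Choose $\Gamma$ uniformly.

Suppose that $k$ given triples contain every element of $[N]$ an even number of times. Then their $3k$ entries can be matched into equal pairs, which has probability at most $(3k/N)^{3k/2}$. Moreover,
\[
\sum_{k=1}^t\binom Mk\Big(\frac{3k}N\Big)^{3k/2}\le\sum_{k\ge1}\Big(\frac{14.2\,M\sqrt t}{N^{3/2}}\Big)^k<1.
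\]
So there is a $\Gamma$ for which any $t$ of the $M$ parities are linearly independent over $\mathbb F_2$. Fix it. For independent uniform secrets, any $t$ cells of its parity table are then independent and uniform.

Each entry of $U_b$ is an affine function of $b$. As in the polynomial method~\cite{BBCMW01}, the acceptance probability of a $T$-query tester on $\Theta_b$ is a polynomial in $b$ of degree at most $2T$. If $2T\le t$, this polynomial has the same mean on random parity tables as on uniform tables. But the first mean is at least $2/3$ by Lemma~\ref{lem:circuit}, and the second is at most $1/3+o(1)$ by Lemma~\ref{lem:table}.
\end{proof}

\subsection{A Conditional Time Bound}

A \emph{planted} instance on $N$ variables consists of independent uniform triples in $[N]^3$. Each triple is labeled by the parity of a common uniform secret on it, and each label is flipped independently with probability $\eta=10^{-4}$. A \emph{null} instance has independent uniform labels.

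\begin{assumption}[Sparse learning parity with noise]\label{ass:lpn}
For every $\delta>0$, no quantum algorithm running in time $O(2^{N^{1-\delta}})$ distinguishes planted from null instances with $N^{1+o(1)}$ triples with advantage at least $1/3$ for all large $N$.
\end{assumption}

This is a quantum, nearly exponential form of a hypothesis going back to Feige~\cite{Fei02} and Alekhnovich~\cite{Ale03}. With $N^{1+\theta}$ triples, the spectral algorithms of~\cite{RRS17} take time $\exp(\tilde O(N^{1-2\theta}))$, which is consistent with it.

\begin{theorem}\label{thm:time}
Let $m=m(n)$ and $a=a(n)$ be computable in time $\poly(n)$, and let $\delta>0$. Under Assumption~\ref{ass:lpn}, there is no $(1/30,1/10)$-tester for $\C$ running in time $O(2^{n^{1-\delta}})$. Nor is there a proper agnostic learner with error $1/30$ running in that time. Both statements hold even if $\norm{\J(\Phi)}_2=1$ is promised and a polynomial-size circuit for $\Phi$ is given.
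\end{theorem}

\begin{proof}
Given $N$, take the least $n$ that Lemma~\ref{lem:circuit} permits, so that $n=N^{1+o(1)}$. A polynomial-size circuit for $\Theta_b$ can be constructed from $b$.

Suppose $b$ is a parity table with each cell flipped independently with probability $\eta$. With probability $1-o(1)$, at most a fraction $2\eta$ of the cells are flipped. Lemmas~\ref{lem:table} and~\ref{lem:circuit} then give $\dist(\Theta_b,\C)\le\sqrt{8\eta}<1/30$. For uniform $b$, the distance is at least $1/10$ with probability $1-o(1)$. A tester therefore distinguishes the two kinds of table with advantage $1/3-o(1)$.

A proper learner does so too. In the first case, its output $\Psi\in\C$ is within $1/15$ of $\Theta_b$ with probability at least $2/3-o(1)$. In the second case, with probability $1-o(1)$, no member of $\C$ is within $1/15$ or indeed closer than $1/10$. It remains to estimate the distance between two channels given by circuits. For a uniform $m$-qubit Pauli string $P$,
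\[
\langle\J(\Phi),\J(\Psi)\rangle=\E_P\,2^{-n}\Tr[\Phi^*(P)\Psi^*(P)].
\]
If $\Phi$ has circuit $U$, then $\Phi^*(P)$ is the block of the unitary $U^\dagger PU$ in which the ancillas are zero. Give the two circuits separate ancillas. A Hadamard test on a maximally mixed input then estimates this inner product to any constant accuracy in polynomial time. Three such inner products determine the squared distance.

Now take one instance with $M$ triples. Choose $i\in[\lambda]$ uniformly and put the labels of the instance in column $i$. Fill the earlier columns with noisy parities of fresh secrets on the same triples, and fill the later columns uniformly. By the hybrid argument, running the distinguisher on this table separates planted from null instances with advantage at least $1/(4\lambda)$.

To amplify, start with $O(M\lambda^2)=N^{1+o(1)}$ triples and split them into $O(\lambda^2)$ groups of size $M$. In each group, add the parities of a fresh uniform secret to the labels. The groups are now independent instances of the same kind. Compare the acceptance frequency on them with the frequency on equally many null instances that we generate ourselves. This achieves advantage at least $1/3$. The total time is $2^{n^{1-\delta}}\poly(n)=O(2^{N^{1-\delta/2}})$, contradicting Assumption~\ref{ass:lpn}.
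\end{proof}

\section{Matching Algorithms}\label{sec:upper}

The upper bounds combine two known tools: the swap estimator of purity~\cite{BOW19}, and searching a net with Fact~\ref{fact:shadow}.

\begin{theorem}\label{thm:upper}
Let $w=n+a$, $d\geq1$ and $0<\ve\le1/2$. If $0\le\ve_1$ and $\ve_2=\ve_1+\ve$, there is an $(\ve_1,\ve_2)$-tester for $\C$ that uses
\[
O\Big(\frac{2^{n-m}}{\ve^2}+\frac{dw\log(dw/\ve)}{\ve^4}\Big)
\]
copies of the Choi state. There is also a proper agnostic learner with error $\ve$ that uses $\poly(d,w,1/\ve)$ copies.
\end{theorem}

\begin{proof}
Write $\rho=\rho(\Phi)$. For $\Psi\in\mathcal N_{\ve/2}$, define
\[
E_\Psi=\tfrac13\Big(2^{1-m}\J(\Psi)+\big(1-\norm{\J(\Psi)}_2^2\big)I\Big).
\]
By~\eqref{eq:choi}, we have $0\le E_\Psi\le I$. Expanding the squared distance gives
\begin{equation}\label{eq:score}
3\Tr[E_\Psi\rho]=1+\norm{\J(\Phi)}_2^2-\dist(\Phi,\Psi)^2.
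\end{equation}

\emph{Learning.} Estimate every $\Tr[E_\Psi\rho]$ to within $\ve^2/24$ by Fact~\ref{fact:shadow}(2), and output the maximizer. By~\eqref{eq:score}, its squared distance is within $\ve^2/4$ of the best in the net. Its distance is therefore at most $\dist(\Phi,\C)+\ve$.

\emph{Testing.} Put $\mu=2^{m-n}$. Then $\rho\le\mu I$ and $\norm{\J(\Phi)}_2^2=\Tr[\rho^2]/\mu$. On $T\ge2$ copies, measure the average of the $\binom T2$ swap operators. Its mean is $\Tr[\rho^2]$. Disjoint swaps are uncorrelated, and a product of two swaps sharing one index has mean $\Tr[\rho^3]\le\mu^2$. So the variance is at most
\[
\binom T2^{-1}\big(1+2(T-2)\mu^2\big)\le\frac4{T^2}+\frac{4\mu^2}T.
\]
Hence $O(1/(\mu\ve^2)+1/\ve^4)$ copies estimate $\norm{\J(\Phi)}_2^2$ to within $\ve^2/16$ with probability $0.9$.

In the accepting case, some net point has distance at most $\ve_1+\ve/2$. In the rejecting case, all net points have distance at least $\ve_2$. The squares of these two thresholds differ by at least $\ve^2/4$. By~\eqref{eq:score} and the estimate above, the two cases for $\max_\Psi\Tr[E_\Psi\rho]$ are separated by known thresholds at least $\ve^2/24$ apart. Apply Fact~\ref{fact:shadow}(1) and Lemma~\ref{lem:net}.
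\end{proof}

These algorithms economize only on copies. For constant $d$ and $\ve$, and $a=O(n)$, full tomography followed by enumeration of the net solves both problems in time $2^{O(n\log n)}$.

\begin{corollary}\label{cor:all}
Fix $d\ge d_0$ and $0\le\ve_1<\ve_2\le1/128$. Let $n\le a=O(n)$ and $1\le m\le n$. The query complexity of $(\ve_1,\ve_2)$-testing $\C$ is $O(2^{n-m}+n\log n)$ and
\[
\Omega\Big(\frac{2^{n-m}}{\sqrt{n-m+1}}+n2^{-O(\sqrt{\log n})}\Big).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. An $(\ve_1,\ve_2)$-tester is also a $(0,1/128)$-tester and a $(0,1/10)$-tester. Theorem~\ref{thm:linear} gives the second term of the lower bound. Theorem~\ref{thm:exp} gives the first term unless $4^{n-m}=O(n\log n)$, and in that case the second term dominates.
\end{proof}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
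There are at most $(w+1)^w$ choices for each layer of CZ gates. Round each of the $(d+1)w$ single-qubit gates to a net of $\mathrm U(2)$ with spectral radius of approximation $\ve^2/(2(d+1)w)$. This net has size $\poly(dw/\ve)$, so the number of rounded circuits is as claimed.

Rounding changes the circuit unitary by at most $\ve^2/2$ in spectral norm. It therefore changes the Choi state by at most $\ve^2$ in trace norm. The difference $\Delta$ of the two Choi representations satisfies $\norm\Delta_{\rm tr}\le2^n\ve^2$, and also $\norm\Delta\le2^m$ by~\eqref{eq:choi}. Hence
\[
\norm\Delta_2^2\le2^{-n-m}\norm\Delta\norm\Delta_{\rm tr}\le\ve^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For a unit vector $v$, the squares $\bra vP\ket v^2$ sum to $D$ over all Pauli strings. So $\bra vG\ket v$ is a centered Gaussian with variance at most $D/|\Pa|\le4/(3D)$. Its absolute value is at least $4$ with probability at most $2e^{-6D}$.

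The unit sphere of $\mathbb C^D$ has a $1/4$-net of size at most $9^{2D}$, and $\norm G$ is at most twice the maximum of $|\bra vG\ket v|$ over this net. Since $D\ge4$,
\[
\Pr[\norm G\ge8]\le2\,(81e^{-6})^D\le1/300.
\]

For the second claim, put $k=|\Pa|$. Then $k\norm{G-H}_2^2=\sum_P(g_P-h_P)^2$ for fixed real numbers $h_P$. For a standard Gaussian $g$ and any real $h$, we have $\E\exp(-\frac32(g-h)^2)\le\frac12$. Markov's inequality gives
\[
\Pr\Big[\sum_P(g_P-h_P)^2\le k/4\Big]\le e^{3k/8}\,2^{-k}\le e^{-0.3k}.\qedhere
\]
\end{proof}

\end{document}
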